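# Optimal Prediction in Response Envelope Models via Nonlinear Shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing high-dimensional risk formulas for the response envelope model take the envelope subspace as known and the number of responses as fixed. We remove both restrictions and find the smallest prediction risk that any estimator can achieve when the numbers of samples, predictors and responses grow proportionally. The envelope may have any fixed dimension, and the immaterial covariance may have any limiting spectrum bounded away from zero and infinity. The optimal risk is determined by two matrix equations. It is attained in polynomial time, without knowledge of any parameter, by inserting nonlinear shrinkage of the response covariance into the enhanced envelope equation. For a one-dimensional envelope we give an optimal estimator in closed form and find the sharp threshold below which no method improves on the zero estimator. Above this threshold the enhanced envelope estimator is strictly suboptimal for every fixed penalty.

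## 1 Introduction

The response envelope model of Cook, Li and Chiaromonte (2010) splits a response vector into a material part, which depends on the predictors, and an independent immaterial part, which does not. Discarding the immaterial part can greatly reduce the error in the regression coefficients; see Cook (2018). The possible gain grows with the number of responses $r$. So does the difficulty of finding the material part, since the immaterial covariance has of order $r^2$ unknown entries.

Several authors have adapted envelopes to high dimensions. Su et al. (2016) use sparsity, and Zhang, Deng and Mai (2023) use principal components. Kwon and Zou (2023) proposed the enhanced response envelope and found its limiting risk when the number of predictors $p$ is proportional to the sample size $n$. Their theory assumes that the envelope is known and that $r$ is fixed. They leave open the case where $p$ and $r$ both diverge, and suggest that it may need a second regularization. Jacobson and Kwon (2025) obtain related limits for predictor envelopes.

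Exact optimal errors are known for several low-rank models whose noise covariance is known (Miolane, 2017; Zhang and Mondelli, 2024), and for canonical correlation analysis with identity marginal covariances (arXiv:2612.50207). Our problem is closer to spiked matrices with rotationally invariant noise. For these, Barbier et al. (2024) and Chen et al. (2026) predict the optimal error by the replica method. Dudeja, Liu and Ma (2024) prove optimality of a message passing method within a class of iterative algorithms.

In this paper we determine the optimal prediction risk of the envelope model, over all estimators, when $n$, $p$ and $r$ are proportional. Both $p$ and $r$ may exceed $n$. We also identify the second regularization: the response covariance should undergo the nonlinear shrinkage of Ledoit and Péché (2011). The main step shows that the posterior mean of the material responses asymptotically solves a linear equation, although the likelihood involves an integral over all orientations of the immaterial covariance.

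Section 2 introduces the estimator. Section 3 gives the optimal risk and the phase transition, and Section 4 works out an example. All proofs are in the Appendix.

## 2 Response envelope with nonlinear shrinkage

### 2.1 Review of the enhanced envelope

***Envelope model.*** The rows of $X\in\mathbb R^{n\times p}$ and $Y\in\mathbb R^{n\times r}$ are independent draws from
$$\mathbf y=\Gamma\eta\,\mathbf x+\boldsymbol\varepsilon,\qquad \mathbf x\sim N(0,\Sigma_x),\qquad \boldsymbol\varepsilon\sim N(0,\Sigma),\quad \Sigma=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T .$$
Here $\boldsymbol\varepsilon$ is independent of $\mathbf x$, the matrix $(\Gamma,\Gamma_0)$ is orthogonal, and $\Gamma$ has $u$ columns. The target is $\beta=\Gamma\eta$. We assume the following throughout.

* $p/n\to\gamma\in(0,\infty)$ and $r/n\to\kappa\in(0,\infty)$, with $\kappa\ne1$.
* The $u\times u$ matrices $\Omega$ and $C=\eta\eta^T$ are fixed and positive definite.
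* The eigenvalues of $\Sigma_x$ and $\Omega_0$ lie in a fixed interval $[1/L,L]$. Their spectral distributions converge to $H_1$ and $H_2$, respectively.

Write $m_k=\int a^k\,dH_1(a)$ and $K=\Omega+m_1C$.

***Enhanced envelope estimator.*** Let $S_X=X^TX/n$, $S_Y=Y^TY/n$ and $S_{Y,X}=Y^TX/n$. The ridge estimator is $\tilde\beta(\lambda)=S_{Y,X}(S_X+\lambda I)^{-1}$, and $S^\lambda_{Y|X}=S_Y-\tilde\beta(\lambda)S_{Y,X}^T$. The estimator of Kwon and Zou is $\hat\Gamma\hat\Gamma^T\tilde\beta(\lambda)$, where $\hat\Gamma$ minimizes $\log|G^TS^\lambda_{Y|X}G|+\log|G^TS_Y^{-1}G|$ over semi-orthogonal $G$. For $u=1$ the minimizer $g$ solves
$$\big(S^\lambda_{Y|X}/\hat\omega+\hat KS_Y^{-1}-2I\big)g=0,\qquad \hat\omega=g^TS^\lambda_{Y|X}g,\quad \hat K=1/g^TS_Y^{-1}g. \tag{1}$$

### 2.2 Shrinking the response covariance

Put $N_1=XX^T/n$ and $N_2=YY^T/n$. Their spectral distributions converge to measures $\mu_1,\mu_2$. The Stieltjes transforms $v_j(z)=\int(s-z)^{-1}d\mu_j(s)$ satisfy
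$$z=-\frac1{v_j}+\gamma_j\int\frac{a\,dH_j(a)}{1+av_j},\qquad \gamma_1=\gamma,\quad\gamma_2=\kappa \tag{2}$$
(Silverstein, 1995). Each $v_j$ extends continuously from the upper half-plane to $(0,\infty)$, and $\mu_j$ has a density there (Silverstein and Choi, 1995). For $s>0$ define
$$b(s)=2\operatorname{Re}v_2(s)\,I+|v_2(s)|^2K .$$

We replace $\hat KS_Y^{-1}-2I$ in (1) by $S_Yb(S_Y)$. At $\kappa=0$ one has $v_2(s)=-1/s$ and $sb(s)=K/s-2$, so the replacement has the same form as (1). For $\kappa>0$, each eigenvalue $s$ is replaced, before inversion, by the Ledoit–Péché value $1/(s|v_2(s)|^2)$.

### 2.3 The proposed estimator

For general $u$ it is convenient to estimate the material responses $V=Y\Gamma$ first. Let $N$ be symmetric with spectral projections $P_s$, let $f$ take values in the $u\times u$ matrices, and let $y\in\mathbb R^{n\times u}$. We write
$$f(N)[y]=\sum_sP_s\,y\,f(s)^T.$$
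Let $\Pi$ project onto the column space of $Y$, and put $B_1(s)=(\Omega+sC/\gamma)^{-1}$. On $\{y:\Pi y=y\}$ define
$$Jy=\Pi\big\{B_1(N_1)[y]+b(N_2)[y]\big\},\qquad \beta(y)=Y^+y\,C\,\big(B_1(N_1)[y]\big)^TX/p, \tag{3}$$
where $Y^+$ is the Moore–Penrose inverse. The operator $J$ is symmetric. Our estimator is $\beta(y)$, with $y$ a linear combination of the lowest eigenvectors of $J$.

### 2.4 Implementation

The unknown quantities are chosen by validation. A tuning vector $\theta=(d,\Omega',C',\epsilon,a)$ consists of a dimension $d$, two positive definite $d\times d$ matrices, a number $\epsilon>0$ and a finite sequence $a$, all with rational entries. Form $J_\theta$ and $\beta_\theta$ from (3) with these replacements:

* $(u,\Omega,C,\gamma,m_1)$ by $(d,\Omega',C',p/n,\operatorname{tr}S_X/p)$;
* $v_2(s)$ by $n^{-1}\operatorname{tr}(N_2-s-\mathrm i\epsilon)^{-1}$.

The candidate for $\theta$ is $\beta_\theta(\sqrt n\sum_ia_iy_i)$, where $y_1,y_2,\dots$ are orthonormal eigenvectors of $J_\theta$ in increasing order of eigenvalue.

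List the tuning vectors by description length. Set aside $\lfloor\sqrt n\rfloor$ observations and compute the first $\lfloor\log n\rfloor$ candidates from the others. Discard those with Frobenius norm above $\log n$ and add the zero matrix. Let $\hat\beta_{\rm opt}$ be the candidate with the smallest squared error on the observations set aside. This takes polynomial time and uses no model parameter.

## 3 Theory

### 3.1 The optimal prediction risk

The prediction risk is $R(\hat\beta)=\mathrm E\operatorname{tr}\{(\hat\beta-\beta)\Sigma_x(\hat\beta-\beta)^T\}$. Let $\bar R(\hat\beta)$ be its average over the parameters $(O_1\beta O_2,\,O_1\Sigma O_1^T)$, with $O_1,O_2$ independent Haar orthogonal matrices. These parameters share $u$, $\Omega$, $C$ and $\Omega_0$.

If $\Sigma_x=I$, then $\bar R=R$ for every orthogonally equivariant estimator. This includes ridge, reduced-rank, partial least squares, envelope and enhanced envelope estimators on unstandardized data, with or without cross-validation.

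Define matrix-valued measures $\nu_1,\nu_2$ by
$$d\nu_1=(\Omega+sC/\gamma)\,d\mu_1,\qquad \int\frac{d\nu_2(s)}{s-z}=F(z):=v_2(z)K\{I+v_2(z)K\}^{-1}.$$
Let $B_2=K^{-1}+b$. For $Q\succeq0$ put $G_j(s;Q)=\{B_j(s)+Q\}^{-1}$, except that $G_2(0;Q)=0$, and put
$$\Phi_j(Q)=\Big\{\int G_j(s;Q)\,d\mu_j(s)\Big\}^{-1}-K^{-1}-Q .$$
Let $(Q_1^*,Q_2^*)$ be the largest positive semidefinite solution of
$$Q_2=\Phi_1(Q_1),\qquad Q_1=\Phi_2(Q_2). \tag{4}$$
It exists and is obtained by iterating from $Q_2=\Omega^{-1}$ (Lemma 2). Finally, define
$$\psi(\tau)=\int\frac{a^2v_1(-\gamma/\tau)}{1+av_1(-\gamma/\tau)}\,dH_1(a),\qquad \psi(0)=0,$$
$$M_\eta(Q)=C^{1/2}\,\psi\big(C^{1/2}Q(I+\Omega Q)^{-1}C^{1/2}\big)\,C^{1/2},\qquad M_\Gamma(Q)=\int_{s>0}\frac{d\nu_2(s)-G_2(s;Q)\,d\mu_2(s)}{s},$$
$$R^*=m_1\operatorname{tr}C-\operatorname{tr}\{M_\Gamma(Q_2^*)\,M_\eta(Q_1^*)\}. \tag{5}$$

**Theorem 1.** *Every sequence of estimators satisfies $\liminf\bar R(\hat\beta)\ge R^*$. This holds even if the estimators use $u$, $\Omega$, $C$, $\Sigma_x$ and the eigenvalues of $\Omega_0$.*

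**Theorem 2.** *The estimator of Section 2.4 satisfies $\bar R(\hat\beta_{\rm opt})\to R^*$.*

We make four remarks.

First, (5) separates two costs of an unknown envelope. The coefficients $\eta$ are learned as if the material noise were $\Omega+(Q_1^*)^{-1}$. The fitted signal is then discounted by $M_\Gamma\preceq I$, which measures how well $\Gamma$ is recovered.

Second, adaptation and polynomial-time computation cost nothing asymptotically.

Third, $\hat\beta_{\rm opt}$ is equivariant. When $\Sigma_x=I$, it is therefore asymptotically the best equivariant estimator along every admissible parameter sequence. In that case $R^*$ is also the limiting minimax risk over the rotated parameters.

Fourth, the proof uses a candidate of dimension $d=\operatorname{rank}Q_1^*$, which can be smaller than $u$.

### 3.2 Phase transition and a closed form

Let $u=1$, $\Omega=\omega$, $C=c^2$ and $\lambda^*=\gamma\omega/c^2$. The zero estimator has limiting risk $m_1c^2$. With a known envelope, the enhanced envelope estimator has limiting risk $R_{\rm or}=\omega[\{\lambda^*v_1(-\lambda^*)\}^{-1}-1]$ (Kwon and Zou, 2023, Theorem 3). Put
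$$\chi_1=\frac{m_2c^4}{\gamma K^2},\qquad \chi_2=\int_{s>0}\frac{d\mu_2(s)}{|1+Kv_2(s)|^4}-1,$$
with $\chi_2=\infty$ if $\nu_2$ is not absolutely continuous with respect to $\mu_2$. Thus $\chi_j$ is the chi-square divergence of $\nu_j/K$ from $\mu_j$.

**Theorem 3.** *Let $u=1$.*

*(a) $R^*<m_1c^2$ if and only if $\chi_1\chi_2>1$. Moreover $R^*>R_{\rm or}$ always, and $R^*\to R_{\rm or}$ as $\kappa\to0$.*

*(b) Suppose $\chi_1\chi_2>1$. Let $g$ minimize*
$$\frac{g^T\{S^{\lambda^*}_{Y|X}/\omega+S_Yb(S_Y)\}g}{g^TS_Yg}$$
*over unit vectors in the range of $S_Y$. Then $\hat\beta_*=M_\Gamma(Q_2^*)\,gg^T\tilde\beta(\lambda^*)$ satisfies $\bar R(\hat\beta_*)\to R^*$.*

*(c) Suppose $\chi_1\chi_2>1$. For every fixed $\lambda>0$ and every data-dependent unit vector $\hat g$, we have $\liminf\bar R\{\hat g\hat g^T\tilde\beta(\lambda)\}>R^*$.*

So the penalty $\lambda^*$ that is optimal for a known envelope remains optimal, provided that the direction is corrected and the fit is shrunk. The immaterial covariance enters the threshold only through $\chi_2$.

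## 4 An example

Take $u=1$, $\Sigma_x=I$ and $\Omega_0=\sigma^2I$, and first set $\sigma=1$. Equation (2) becomes $zv_2^2+(z+1-\kappa)v_2+1=0$. On the support of the density this gives
$$|1+Kv_2(s)|^2=(1-K)(s-s_0)/s,\qquad s_0=K+\kappa K/(K-1).$$
If $|K-1|>\sqrt\kappa$, then $v_2(s_0)=-1/K$ and $\nu_2$ has an atom at $s_0$. If $|K-1|<\sqrt\kappa$, then $v_2(s_0)=-K/s_0$. The identity $\int s^2(s-z)^{-2}d\mu_2=1+2zv_2+z^2v_2'$ then gives $\chi_2=K^2/\{\kappa-(K-1)^2\}$. The same formula holds for $K=1$ and $K=1-\kappa$ by direct integration, and the integral diverges when $|K-1|=\sqrt\kappa$.

Restoring $\sigma$, the zero estimator can be improved exactly when
$$c^4/\gamma+(\omega+c^2-\sigma^2)^2>\kappa\sigma^4 .$$
For instance, let $\omega=\sigma^2=\gamma=1$ and $\kappa=c^2=1/2$. A known envelope gives risk $(\sqrt3-1)/2\approx0.37$, yet no estimator has limiting risk below $0.5$. Also, a very large immaterial variance puts the model above the threshold when $\kappa<1$ and below it when $\kappa>1$.

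## 5 Discussion

We have found how much of the envelope gain survives when the envelope is estimated from proportionally many responses. A risk formula that treats the envelope as known can overstate this gain, to the point of predicting one where none is possible.

The results assume Gaussian data, fixed $u$, coefficients of rank $u$, and $\kappa\neq1$. They are asymptotic, and we have not studied the tuning scheme numerically. The case where $u$ is proportional to $n$ remains open.

## Appendix A: Proofs of Theorems

### A.1 Preliminaries

The risk $\bar R$ is the average risk in the model
$$V=X\eta^T+Z_1\Omega^{1/2},\qquad \eta^T=UC^{1/2},\qquad Y=(V,\;Z_0D^{1/2})\,O^T .$$
Here $O=(\Gamma,\Gamma_0)$ is Haar, $U$ consists of $u$ columns of a $p\times p$ Haar matrix, $Z_0$ and $Z_1$ are standard Gaussian, and $X,O,U,Z_0,Z_1$ are independent. The matrix $D$ is diagonal with the eigenvalues of $\Omega_0$. Put $N_0=Z_0DZ_0^T/n$, so that $N_2=N_0+VV^T/n$.

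As is common in Bayesian inference (Montanari, 2008), we add a weak observation $W=V+t^{-1/2}\Xi$, where $t>0$ and $\Xi$ is independent and standard Gaussian. Put $\xi=t(W-V)$ and $\langle\cdot\rangle=\mathrm E[\cdot\mid X,Y,W]$.

Limits of random quantities are in probability. Let $\|y\|_\circ=\limsup_n(\mathrm E\|y\|_F^2/n)^{1/2}$, and write $y\approx y'$ if $\|y-y'\|_\circ=0$. Conditional expectation contracts this seminorm. Wherever we use it, $\|y\|_F/\sqrt n$ has bounded moments of all orders, so convergence in probability suffices for $\approx$. Note that $\sqrt p\,U\approx$ a standard Gaussian matrix.

Besides (2), we use four known results.

**(K1)** Outside an event of exponentially small probability, $\|N_1\|$ is bounded and the nonzero eigenvalues of $N_2$ lie in a fixed compact interval $\mathcal I\subset(0,\infty)$. This follows from Gaussian singular value bounds (Davidson and Szarek, 2001), since $\kappa\ne1$. We may therefore treat $b(N_2)$, $\Pi$ and $N_2^+$ as bounded continuous functions of $N_2$.

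**(K2)** For $\lambda>0$, $p^{-1}\operatorname{tr}\{\Sigma_x(S_X+\lambda I)^{-1}\}\to\gamma^{-1}[\{\lambda v_1(-\lambda)\}^{-1}-1]$ (Ledoit and Péché, 2011).

**(K3)** The posterior covariance $\mathcal C_t$ of $\operatorname{vec}V$ satisfies $\frac d{dt}\mathrm E\operatorname{tr}\mathcal C_t=-\mathrm E\|\mathcal C_t\|_F^2$ (Payaró and Palomar, 2009).

**(K4)** The norm of a polynomial in independent GOE matrices converges to the norm of that polynomial in free semicircular elements (Schultz, 2005). As usual, this extends to matrix coefficients and continuous functions.

**Lemma 1.** *For continuous scalar $f$, $V^Tf(N_j)V/n\to\int f\,d\nu_j$. Each $\nu_j$ has total mass $K$, and $\nu_2$ is carried by $\mathcal I$. Moreover $B_j\,d\nu_j=I\,d\mu_j$, where for $j=2$ we restrict to $s>0$.*

*Proof.* For $j=1$, replace $\sqrt p\,U$ by a Gaussian matrix. For $j=2$, the matrix $N_0$ is orthogonally invariant and independent of $V$, so $V^T(N_0-z)^{-1}V/n\to v_2K$. The identity
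$$V^T(N_2-z)^{-1}=\{I+V^T(N_0-z)^{-1}V/n\}^{-1}V^T(N_0-z)^{-1} \tag{6}$$
gives $V^T(N_2-z)^{-1}V/n\to F(z)$. This proves the existence of $\nu_2$ and the convergence. The support claim follows from $\Pi V=V$.

In the upper half-plane, $K^{-1}|I+v_2K|^2\operatorname{Im}F=(\operatorname{Im}v_2)I$. The factor $K^{-1}|I+v_2K|^2$ tends to $B_2$ locally uniformly on $(0,\infty)$. Stieltjes inversion gives the last claim. ∎

In particular, $B_2$ is invertible $\mu_2$-almost everywhere on $(0,\infty)$, and $\int_{s>0}B_2^{-1}d\mu_2\preceq K$. By dominated convergence, $\Phi_j$ and $M_\Gamma$ are continuous on $Q\succeq0$. So is $M_\eta$.

For $e\in\mathbb R^u$ we have
$$e^T\Phi_j(Q)e=\min\Big\{\alpha_j(f)+\int(f-e)^TQ(f-e)\,d\mu_j:\ \int f\,d\mu_j=e\Big\}, \tag{7}$$
where $f(0)=0$ if $j=2$, and
$$\alpha_j(f)=\int(B_jf-K^{-1}e)^Td\nu_j\,(B_jf-K^{-1}e)\ge0.$$
Indeed, by Lemma 1 the objective equals $\int f^T(B_j+Q)f\,d\mu_j-e^T(K^{-1}+Q)e$. It is minimized by $f=G_j(\int G_jd\mu_j)^{-1}e$. Hence $\Phi_j$ is positive semidefinite, increasing and concave. Taking $f\equiv e$ gives $\Phi_1\preceq\Omega^{-1}$.

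**Lemma 2.** *For $t\ge0$, the system $Q_2=tI+\Phi_1(Q_1)$, $Q_1=tI+\Phi_2(Q_2)$ has a largest solution $(Q_1(t),Q_2(t))$. It decreases to $(Q_1^*,Q_2^*)$ as $t\downarrow0$.*

*Proof.* The iterates started at $Q_2=tI+\Omega^{-1}$ decrease and dominate every solution. Their limit is a solution by continuity, and it increases with $t$. Its limit as $t\downarrow0$ solves (4) and dominates $(Q_1^*,Q_2^*)$, so the two are equal. ∎

### A.2 Proof of Theorem 1

#### A.2.1 A linear equation for the posterior mean

**Lemma 3.** *For every $t>0$,*
$$(J+t)\langle V\rangle\approx t\,\Pi W,\qquad \big\|\langle\eta\rangle^T-X^TB_1(N_1)[\langle V\rangle]\,C/p\big\|_F\to0 .$$

*Proof.* Suppose an orthogonal matrix with columns $o_i$ has density proportional to $e^f$ with respect to Haar measure. Let $\partial$ be the derivative along the rotation with $\partial o_a=o_l$ and $\partial o_l=-o_a$. Invariance gives $\mathrm E[o_l\,\partial f-o_a]=0$. We apply this twice, with $a\le u$, and sum over $l>u$. Put $\zeta=(V-X\eta^T)\Omega^{-1}$.

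*Step 1: the predictors.* Complete $U$ to a Haar matrix and condition on $(X,V)$. Then
$$\mathrm E\big[(I-UU^T)X^T\zeta C^{1/2}-(p-u)U\mid X,V\big]=0 .$$
Since $\zeta$ is independent of $(X,U)$, the matrix $U^TX^T\zeta$ is $O(\sqrt n)$ in $L^2$. With $\bar\zeta=\mathrm E[\zeta\mid X,V]$, we obtain $\mathrm E[\eta^T\mid X,V]=X^T\bar\zeta C/p+o(1)$.

Conditioning the identity $V=X\eta^T+\zeta\Omega$ now gives $V\approx N_1\bar\zeta C/\gamma+\bar\zeta\Omega$. That is, $\bar\zeta\approx B_1(N_1)[V]$. Given $(X,V)$, the pair $(Y,W)$ is independent of $U$. This proves the second claim and shows that $\langle\zeta\rangle\approx B_1(N_1)[\langle V\rangle]$.

*Step 2: the responses.* Given $(X,Y,W,U)$, the log density of $O$ is, up to a constant,
$$-\tfrac12\|(Y\Gamma-X\eta^T)\Omega^{-1/2}\|_F^2-\tfrac12\|Y\Gamma_0D^{-1/2}\|_F^2-\tfrac t2\|W-Y\Gamma\|_F^2 .$$
Therefore
$$\big\langle\Gamma_0\Gamma_0^TY^T(\xi-\zeta)+\Gamma_0D^{-1}\Gamma_0^TY^TV-(r-u)\Gamma\big\rangle=0 .$$
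Multiply on the left by $Y/n$. The first term becomes $N_0(\xi-\zeta)$. This is $\approx N_2(\xi-\zeta)+V$, because $V^T\xi/n\to0$ and $V^T\zeta/n\to I$. Hence
$$\big\langle N_2(\xi-\zeta)+\{Z_0Z_0^T/n+(1-\kappa)I\}V\big\rangle\approx0. \tag{8}$$

*Step 3: removing the immaterial covariance.* Given all variables other than $O$, the law of $Y$ depends only on $N_0+VV^T/n$. Also $Z_0$ is independent of $(X,V,W)$. So in (8) we may replace $Z_0Z_0^T/n$ by its conditional mean given $N_0$.

Choose an $n\times(r-u)$ matrix $\bar Y$ with $\bar Y\bar Y^T=nN_0$ and $\bar Y^T\bar Y=n\operatorname{diag}(s_i)$. Given $N_0$, we can write $Z_0D^{1/2}=\bar YO'^T$. The orthogonal matrix $O'$ has density proportional to
$$\exp\Big(-\frac n2\sum_is_i\Theta_{ii}\Big),\qquad \Theta=O'^TD^{-1}O',$$
and $Z_0Z_0^T=\bar Y\Theta\bar Y^T$.

Sign changes of the columns of $O'$ show that $\mathrm E[\Theta\mid N_0]$ is diagonal, with entries $\vartheta_i\in[0,L]$. The density is a function symmetric in columns $i$ and $l$, times $\exp\{-\frac n4(s_i-s_l)(\Theta_{ii}-\Theta_{ll})\}$. Swapping these columns shows that $\vartheta_i\le\vartheta_l$ whenever $s_i\ge s_l$. Thus
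$$\mathrm E[Z_0Z_0^T/n\mid N_0]=N_0\vartheta_n(N_0),$$
where $\vartheta_n$ is nonincreasing, takes values in $[0,L]$, and depends only on the eigenvalues of $N_0$. Equation (8) becomes
$$\langle N_2(\xi-\zeta)+y\rangle\approx0,\qquad y=\{N_0\vartheta_n(N_0)+(1-\kappa)I\}V. \tag{9}$$

*Step 4: we show that $\Delta:=y+N_2b(N_2)[V]\approx0$.* Call a sequence *cyclic* if it is a $\|\cdot\|_\circ$-limit of sums $\sum_{i\le k}N_0^iVc_i$. Here $k$ is fixed and the $c_i$ are random $u\times u$ matrices with bounded moments. Since $N_2-N_0=VV^T/n$, using $N_2$ in place of $N_0$ gives the same class. So $N_2b(N_2)[V]$ is cyclic.

The sequence $y$ is cyclic too. Cut $(0,\infty)$ into $k$ intervals of $\mu_2$-mass at most $1/k$, and replace $\vartheta_n$ on each by one of its values there. By monotonicity, the squared oscillations sum to at most $L^2$. The eigenvectors of $N_0$ are Haar and independent of its eigenvalues and of $V$. Hence this replacement changes $y$ by $O(k^{-1/2})$ in $\|\cdot\|_\circ$. The indicators of the intervals can then be approximated by polynomials, since $\mu_2$ has no atom on $(0,\infty)$.

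Fix $z<0$. The Sherman–Morrison formula, applied to each column of $Z_0$, gives together with (2)
$$n^{-2}\operatorname{tr}\{Z_0^T(N_0-z)^{-1}Z_0\}\to\kappa\int\frac{v_2\,dH_2(a)}{1+av_2}=v_2(\kappa-1-zv_2)$$
in $L^1$. Conditioning on $N_0$ and again using its Haar eigenvectors, we get $V^T(N_0-z)^{-1}y/n\to-zv_2^2K$. By (6),
$$V^T(N_2-z)^{-1}y/n\to-zv_2F.$$
On the other hand, Lemma 1 gives
$$\frac1nV^T(N_2-z)^{-1}N_2b(N_2)[V]\to\int\frac{s\,(I\,d\mu_2-K^{-1}d\nu_2)}{s-z}=z(v_2I-K^{-1}F)=zv_2F .$$
So $V^T(N_2-z)^{-1}\Delta/n\to0$ for every $z<0$. By uniform approximation, $V^TN_2^i\Delta/n\to0$ for every $i$. Since $\Delta$ is cyclic, it follows that $\Delta\approx0$.

Insert this in (9), multiply by $N_2^+$, and use Step 1 and $\langle\xi\rangle=t(W-\langle V\rangle)$. This gives the first claim. ∎

#### A.2.2 Solving the equation

The series below is a linear form of orthogonal approximate message passing (Ma and Ping, 2017; Rangan, Schniter and Fletcher, 2019), analyzed by the conditioning method of Bolthausen (2014). Scalar versions of $B_2$ and $G_2$ appear in Dudeja, Liu and Ma (2024). A scalar version of $b$ appears, up to a factor, as the preprocessing function of Barbier et al. (2024).

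**Lemma 4.** *Every subsequence has a further subsequence along which the following holds for all but countably many $t>0$. With $Q_j=Q_j(t)$ and $G_j=G_j(\cdot\,;Q_j)$, and for continuous scalar $f$,*
$$\frac1n\langle V\rangle^Tf(N_j)\langle V\rangle\to\int f\,(d\nu_j-G_j\,d\mu_j),\qquad \langle\eta\rangle\Sigma_x\langle\eta\rangle^T\to M_\eta(Q_1).$$

*Proof.* *Step 1: identities.* Write $j'=3-j$. By the fixed point equations,
$$\Lambda:=K^{-1}+Q_1+Q_2-tI=\Big(\int G_j\,d\mu_j\Big)^{-1},\qquad j=1,2.$$
Put $T_j=\Lambda G_j-I$ and $\rho_j=T_jQ_j+tI-Q_{j'}$. Then $\rho_j=K^{-1}-\Lambda G_jB_j$ on the support of $\nu_j$. Lemma 1 gives
$$\int T_j\,d\mu_j=0,\qquad\int\rho_j\,d\nu_j=0,\qquad \int T_jQ_jT_j^Td\mu_j+\int\rho_j\,d\nu_j\,\rho_j^T+tI=Q_{j'}. \tag{10}$$
For the last identity, the two integrals equal $\Lambda(\int G_jQ_jG_jd\mu_j)\Lambda-Q_j$ and $\Lambda(\int G_jB_jG_jd\mu_j)\Lambda-K^{-1}$.

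Let $w_j=\rho_j(N_j)[V]$, and define
$$z_j^0=0,\qquad z_{j'}^{k+1}=T_j(N_j)[z_j^k]+w_j+\xi .$$
Then $z_j^k$ is a sum of distinct terms from a family $\mathcal T_j$. Here $\mathcal T_{j'}$ consists of $\xi$, $w_j$, and $T_j(N_j)[y]$ for $y\in\mathcal T_j$.

*Step 2: the terms are Gaussian.* Write $Z_0=\mathsf R\tilde Z_0$, where $\tilde Z_0$ is an independent Gaussian matrix. Given $\mathcal G=\sigma(X,U,Z_1,\tilde Z_0)$, the matrix $\mathsf R$ is Haar among the orthogonal matrices fixing the columns of $V$. Call $y$ and $\mathsf R^Ty$ the first and second coordinates of $y$. In the $j$th coordinates, $V$, $N_j$ and $w_j$ are $\mathcal G$-measurable.

We claim that any finitely many terms of $\mathcal T_j$, in the $j$th coordinates, are $\approx$ independent centered Gaussian matrices with i.i.d. rows, independent of $\mathcal G$.

Reveal the terms in both coordinates, in order of length, starting with $\xi$. Given the past, $\mathsf R$ is Haar between the orthogonal complements of the finitely many vectors already revealed. Suppose a new term is known in one set of coordinates, its normalized Gram matrix converges, and its inner products with all earlier vectors are $o(n)$. Its other coordinates are then $\approx$ a fresh Gaussian matrix whose row covariance is that limit. If the limit is singular, we first change basis in $\mathbb R^u$ and drop the negligible columns.

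These conditions hold for $\xi$. Any later term has the form $w_j$ or $T_j(N_j)[y]$, and its $j$th coordinates are known. The earlier vectors are $V$, terms of $\mathcal T_j$, and other terms of these two forms. The conditions therefore follow from the induction hypothesis and the first two identities in (10). This proves the claim.

Let $Q_j^k$ be the limiting row covariance of $z_j^k$. By (10),
$$Q_{j'}-Q_{j'}^{k+1}=\int T_j(Q_j-Q_j^k)T_j^Td\mu_j,\qquad \int T_jQ_jT_j^Td\mu_j\preceq Q_{j'}-tI\preceq\varrho^2Q_{j'}$$
for some $\varrho<1$. Hence $0\preceq Q_j-Q_j^k\preceq\varrho^{2k}Q_j$, and $\|z_j^k-z_j^l\|_\circ=O(\varrho^l)$ for $k\ge l$.

*Step 3: an approximate solution.* Put $h_j=VQ_j+z_j^k$ and $x_j^k=G_j(N_j)[h_j]$. The definitions give
$$x_j^k\Lambda=h_j+VQ_{j'}+z_{j'}^{k+1}-tW .$$
So $x_1^k$ and $x_2^k$ both equal $(h_1+h_2-tW)\Lambda^{-1}$ up to $O(\varrho^k)$. Also $\Pi x_2^k=x_2^k$, and
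$$(B_1+Q_1)(N_1)[x_1^k]=h_1,\qquad (B_2+Q_2)(N_2)[x_2^k]=\Pi h_2.$$
Adding these two equations and applying $\Pi$ yields
$$\|(J+t)x_2^k-t\Pi W\|_\circ=O(\varrho^k). \tag{11}$$

*Step 4: uniqueness.* Extend $J$ by zero to all of $\mathbb R^{n\times u}$. Consider the countably many sequences obtained from $V$ or $\Xi$ by multiplying on the left by a word in $N_1,N_2$ and on the right by a matrix unit. Neither they nor $J$ depend on $t$. Pass to a subsequence along which all their expected spectral measures under $J$, divided by $n$, converge. Exclude the countably many $t$ for which $-t$ is an atom of one of the limits.

Let $P_\epsilon$ be the spectral projection of $J$ for $[-t-\epsilon,-t+\epsilon]$. Both $V$ and $x_2^l$ lie in the closed span of these sequences. So $\|P_\epsilon V\|_\circ$ and $\|P_\epsilon x_2^l\|_\circ$ tend to zero with $\epsilon$. Since $P_\epsilon$ is a function of the data, $\|P_\epsilon\langle V\rangle\|_\circ\le\|P_\epsilon V\|_\circ$. Lemma 3 and (11) now give, for $k\ge l$,
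$$\|\langle V\rangle-x_2^l\|_\circ\le\|P_\epsilon V\|_\circ+\|P_\epsilon x_2^l\|_\circ+O(\varrho^l)+O(\varrho^k)/\epsilon .$$
Let $k\to\infty$ and then $\epsilon\to0$. We obtain $\|\langle V\rangle-x_j^l\|_\circ=O(\varrho^l)$ for both $j$.

*Step 5: the limits.* We may therefore compute as if, in the $j$th coordinates, $\langle V\rangle=G_j(N_j)[VQ_j+z_j]$, where $z_j$ has i.i.d. $N(0,Q_j)$ rows independent of $\mathcal G$. The first claim follows from
$$G_jQ_j\,d\nu_j\,Q_jG_j+G_jQ_jG_j\,d\mu_j=d\nu_j-G_j\,d\mu_j .$$

For the second claim put $\tilde\Omega=\Omega+Q_1^{-1}$, so that $B_1G_1=(\tilde\Omega+sC/\gamma)^{-1}Q_1^{-1}$. Given $X$, in an eigenbasis of $N_1$ with eigenvalues $s_i$, the matrix $B_1(N_1)[\langle V\rangle]$ is then approximated by one with independent $N\{0,(\tilde\Omega+s_iC/\gamma)^{-1}\}$ rows. By Lemma 3 and concentration of quadratic forms,
$$\langle\eta\rangle\Sigma_x\langle\eta\rangle^T-C^{1/2}\psi_n(C^{1/2}\tilde\Omega^{-1}C^{1/2})C^{1/2}\to0,$$
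where $\psi_n(\tau)=p^{-2}\operatorname{tr}\{\Sigma_xX^T(I/\tau+N_1/\gamma)^{-1}X\}$. By (K2) and (2),
$$\psi_n(\tau)\to m_1+\frac1\tau-\frac1{\gamma v_1(-\gamma/\tau)}=\psi(\tau). \tag{12}$$
This proves the lemma. ∎

#### A.2.3 The lower bound

By (K3), $\int_0^\infty\mathrm E\|\mathcal C_t\|_F^2\,dt\le\mathrm E\|V\|_F^2=O(n)$. So every subsequence has a further subsequence along which, for almost every $t$, Lemma 4 holds and $\|\mathcal C_t\|/n\to0$. Call such $t$ *good*.

Write $\Gamma=Y^+V+\Gamma^\perp$. If $\kappa<1$, then $\Gamma^\perp=0$. If $\kappa>1$, the posterior is invariant under the orthogonal group of $\ker Y$. The columns of $\Gamma^\perp$ then have posterior mean zero and covariance at most $I/(r-n)$. In both cases $\langle\Gamma\rangle=Y^+\langle V\rangle$, and the posterior covariance of each column $\Gamma_a$ tends to zero in operator norm.

Let $\eta_a$ be the $a$th row of $\eta$. By Cauchy–Schwarz,
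$$\|\langle\Gamma_a\eta_a\rangle-\langle\Gamma_a\rangle\langle\eta_a\rangle\|_F^2\le C_{aa}\,\|\operatorname{Cov}(\Gamma_a\mid X,Y,W)\|\to0 .$$
With Lemma 3, this gives
$$\langle\beta\rangle=\langle\Gamma\rangle\langle\eta\rangle+o(1)=\beta(\langle V\rangle)+o(1) \tag{13}$$
in Frobenius norm. By Lemma 4, $\langle\Gamma\rangle^T\langle\Gamma\rangle=\langle V\rangle^TN_2^+\langle V\rangle/n\to M_\Gamma(Q_2(t))$. Since $\beta$ is bounded, the Bayes risk given $(X,Y,W)$ satisfies
$$\mathrm E\|\beta\Sigma_x^{1/2}\|_F^2-\mathrm E\|\langle\beta\rangle\Sigma_x^{1/2}\|_F^2\to R_t:=m_1\operatorname{tr}C-\operatorname{tr}\{M_\Gamma(Q_2(t))M_\eta(Q_1(t))\}.$$
No function of $(X,Y)$ has smaller risk. By Lemma 2, $R_t\to R^*$ as good $t\downarrow0$. The initial subsequence was arbitrary, so Theorem 1 follows. ∎

### A.3 Proof of Theorem 2

#### A.3.1 The recoverable part of the envelope

Suppose $\Phi_j(Q)e=0$. Then both terms of (7) vanish at the minimizer $f$. Hence $f\,d\mu_j=d\nu_jK^{-1}e$, and $Qf=Qe$ almost everywhere.

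For $j=1$ this gives $QCK^{-1}e=0$, because $\mu_1$ is not a point mass. For $j=2$, taking Stieltjes transforms gives $QK(I+vK)^{-1}e=0$ on an interval of values of $v$, and hence for all $v>0$. Letting $v\to0$ gives $QKe=0$. Multiplying by $v$ and letting $v\to\infty$ gives $Qe=0$.

Applied to (4), these facts say that
$$\ker Q_1^*\subseteq\ker Q_2^*,\qquad K\ker Q_1^*\subseteq\ker Q_2^*,\qquad CK^{-1}\ker Q_2^*\subseteq\ker Q_1^* .$$
Since $C$ is invertible, the two kernels are equal and are invariant under $K$ and $C$. Their orthogonal complement $\mathcal S$ therefore reduces $\Omega$, $C$ and $J$.

If $\mathcal S=\{0\}$, the zero candidate attains $R^*$. Otherwise let $d=\dim\mathcal S$, and let $J_{\mathcal S}$ be the block of $J$ acting on matrices with rows in $\mathcal S$.

#### A.3.2 A spectral gap

**Lemma 5.** *There is $\delta>0$ such that, with probability tending to one, $J_{\mathcal S}$ has at most $ud$ eigenvalues below $\delta$.*

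*Proof.* Restrict all $u\times u$ matrices to $\mathcal S$.

*Step 1.* For $Q\succ0$ we have $\Phi_1(Q/2)\succ\Phi_1(Q)/2$. Indeed, if $f$ minimizes (7) for $Q/2$, then
$$e^T\Phi_1(Q/2)e\ge\tfrac12e^T\Phi_1(Q)e+\tfrac12\alpha_1(f).$$
If $\alpha_1(f)=0$, then $f=(\Omega+sC/\gamma)K^{-1}e$. Since $(B_1+Q/2)f$ is constant, this forces $e=0$.

Put $Q_1'=Q_1^*/2$ and $Q_2'=(\frac12+\epsilon)Q_2^*$. For small $\epsilon>0$ we get $\Phi_1(Q_1')\succ Q_2'$, and concavity gives $\Phi_2(Q_2')\succ Q_1'$. So for some $\delta>0$,
$$\int G_j(s;Q_j')\,d\mu_j\prec\Lambda'^{-1}\quad(j=1,2),\qquad \Lambda'=K^{-1}+Q_1'+Q_2'+2\delta I. \tag{14}$$

*Step 2.* Consider $y$ with $\Pi y=y$ and $V^Ty=0$. These form a subspace of codimension at most $ud$ in the domain of $J_{\mathcal S}$. On it, the quadratic form of $J_{\mathcal S}-2\delta$ is that of
$$(B_1+Q_1')(N_1)+(B_2+Q_2')(N_2)-\Lambda'. \tag{15}$$
By the Courant–Fischer theorem, it suffices to bound (15) below by $-o(1)$ on this subspace. The value $B_2(0)$ is irrelevant here. We set it to a multiple of $I$ so large that (14) holds with $(B_j+Q_j')^{-1}$ in place of $G_j$.

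Cut the spectrum of $N_j$ into finitely many short intervals whose endpoints are not atoms of $\mu_j$. On the $k$th interval, bound $B_j$ below by a nearby constant $c_{jk}\succeq0$. Intersect each spectral subspace with $V^\perp$, which loses at most $u$ dimensions, and call the resulting projection $P_{jk}$. Then $Q_j'+\sum_kP_{jk}\otimes c_{jk}$ is a lower bound for the $j$th term of (15).

The two families of projections differ by the Haar rotation $\mathsf R$ of $V^\perp$. Up to a common rotation, they are therefore spectral projections for consecutive blocks of eigenvalues of two independent GOE matrices $A_1,A_2$. The block boundaries converge, by the semicircle law $\mu_{\rm sc}$.

Let $f_j$ equal $Q_j'$ near the limiting boundaries and outside the blocks. Let it equal $Q_j'+c_{jk}$ on most of the $k$th block, and interpolate linearly. Then $f_j(A_j)$ is still a lower bound, with probability tending to one. If the intervals and transition regions are short enough, (14) gives $\int f_j^{-1}d\mu_{\rm sc}\preceq\Lambda'^{-1}$. By (K4), it remains to show that $f_1(a_1)+f_2(a_2)\succeq\Lambda'$ for free semicircular elements $a_1,a_2$.

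*Step 3.* This is a bound of the kind used by Lehner (1999). For vector-valued $\varphi\in L^2(\mu_{\rm sc})$ with mean $\bar\varphi$, Cauchy–Schwarz gives
$$\int\varphi^*f_j\varphi\,d\mu_{\rm sc}\ge\bar\varphi^*\Lambda'\bar\varphi.$$
The free product Hilbert space factors as $L^2(\mu_{\rm sc})\otimes\mathcal H_j$, with $a_j$ acting on the first factor. Here $\mathcal H_j$ is spanned by the vacuum and the reduced words that do not begin with a letter from algebra $j$. Hence $f_j(a_j)\succeq P_{\mathcal H_j}\otimes\Lambda'$. Every reduced word lies in $\mathcal H_1$ or $\mathcal H_2$, so $P_{\mathcal H_1}+P_{\mathcal H_2}\succeq I$. ∎

#### A.3.3 Conclusion

The training sample has the same limiting ratios, so all results above apply to it. Work along a subsequence as in Section A.2.3, and take a small good $t$. Write $o_t(1)$ for a deterministic bound that holds with probability tending to one and vanishes as $t\downarrow0$.

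Let $y_t$ be $\langle V\rangle$ with its rows projected onto $\mathcal S$. By Lemma 4, $\langle V\rangle^T\langle V\rangle/n\to K-\Lambda^{-1}$. As $t\downarrow0$ this matrix tends to one that vanishes on $\mathcal S^\perp$. Together with Lemma 3, this gives
$$\|\langle V\rangle-y_t\|_F=o_t(1)\sqrt n,\qquad\|J_{\mathcal S}y_t\|_F=o_t(1)\sqrt n .$$

Identify $\mathcal S$ with $\mathbb R^d$. Choose rational $\Omega',C'$ close to the restrictions of $\Omega,C$, and a small rational $\epsilon$. The empirical transform at $s+\mathrm i\epsilon$ converges uniformly on $\mathcal I$, and $v_2$ is continuous up to $\mathcal I$. So we can arrange $\|J_\theta-J_{\mathcal S}\|=o_t(1)$.

By Lemma 5, $y_t$ is then within $o_t(1)\sqrt n$ of the span of the $ud$ lowest eigenvectors of $J_\theta$. Its coefficients, divided by $\sqrt n$, are bounded, so a finite rational net approximates them. By (13), one of finitely many fixed tuning vectors gives a candidate within $o_t(1)$ of $\langle\beta\rangle$. All these tuning vectors are eventually on the list.

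The smallest loss among the candidates is bounded, because zero is a candidate. Letting $t\downarrow0$ shows that its expectation has limit superior at most $R^*$.

Finally, condition on the parameters and the training sample. For a candidate $\beta'$, the variable $\|\mathbf y-\beta'\mathbf x\|^2-\|\mathbf y-\beta\mathbf x\|^2$ has mean equal to the loss of $\beta'$. Its variance is
$$O(\|\beta'-\beta\|_F^4+\|\beta'-\beta\|_F^2)=O(\log^4n).$$
So validation adds at most $O(n^{-1/4}\log^{5/2}n)$ to the expected smallest loss. Theorem 1 gives the matching lower bound. ∎

### A.4 Proof of Theorem 3

**(a)** If $\nu_j\ll\mu_j$, then
$$\int G_j(s;q)\,d\mu_j=K-q\int B_j^{-1}G_j(s;q)\,d\mu_j.$$
By monotone convergence, $\Phi_j(q)/q\to\chi_j$ as $q\downarrow0$. For $j=1$ we use that $\mu_1$ has variance $\gamma m_2$. If $\nu_2\not\ll\mu_2$, then $\Phi_2(0)>0$ and the same limit holds with $\chi_2=\infty$.

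Section A.3.1 gives $\Phi_j(q)>0$ for $q>0$. Concavity gives $\Phi_j(q)\le\chi_jq$, and this is strict for $j=1$ by Step 1 of Lemma 5. Hence $\Phi_2\circ\Phi_1$ has a positive fixed point exactly when $\chi_1\chi_2>1$. In that case $M_\eta(Q_1^*)$ and $M_\Gamma(Q_2^*)$ are both positive. Otherwise $M_\eta(Q_1^*)=0$.

We have $M_\Gamma<\int s^{-1}d\nu_2=F(0-)\le1$, and $\psi$ is increasing. By (12),
$$R^*>c^2\{m_1-\psi(c^2/\omega)\}=R_{\rm or}.$$

For $\kappa<1$ we have $\mu_2(0,\infty)=\kappa$ and $F(0-)=1$. Cauchy–Schwarz in (7) gives $\Phi_2(q)\ge(1/\kappa-1)q$, while $\Phi_1$ does not depend on $\kappa$. So as $\kappa\to0$, $Q_1^*\to\infty$ and $Q_2^*$ stays bounded below. The positive support of $\mu_2$ lies above $(1-\sqrt\kappa)^2/L$. Thus $1-M_\Gamma(Q_2^*)=O(\kappa)$ and $R^*\to R_{\rm or}$.

**(b)** We have $Y^TB_1(N_1)Y/n=S_{Y|X}^{\lambda^*}/\omega$. So the stated ratio is the Rayleigh quotient of $J$ at $Yg$. By Section A.3.3 with $ud=1$, the vector $\langle V\rangle$ is within $o_t(1)\sqrt n$ of some multiple $aYg$. Applying $Y^+$ and Lemma 4 gives $a^2=M+o_t(1)$, where $M=M_\Gamma(Q_2^*)$.

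Also $\beta(aYg)=(\gamma n/p)\,a^2gg^T\tilde\beta(\lambda^*)$. By (13), $\hat\beta_*$ is within $o_t(1)$ of $\langle\beta\rangle$. Its norm has bounded moments, so $\limsup\bar R(\hat\beta_*)\le R^*$. Theorem 1 gives equality.

**(c)** Suppose the risk tends to $R^*$ along a subsequence. The excess of a risk over the Bayes risk is the mean squared $\Sigma_x$-distance from the Bayes estimator. Theorem 1 and part (b) therefore give
$$\|\hat g\hat g^T\tilde\beta(\lambda)-Mgg^T\tilde\beta(\lambda^*)\|_F\to0. \tag{16}$$
By Lemma 4 and the proof of (b), $g^TY^Tf(N_1)Yg/n\to\int f\,d\pi$, where
$$d\pi=M^{-1}\{d\nu_1-G_1(s;Q_1^*)\,d\mu_1\}.$$
Since $Q_1^*>0$, the measure $\pi$ has a positive density with respect to $\mu_1$. In particular $\|g^T\tilde\beta(\lambda^*)\|$ has a positive limit. Multiplying (16) by $I-\hat g\hat g^T$ then shows that $\hat g\hat g^T-gg^T\to0$. Now (16) gives
$$\int s\Big(\frac1{s+\lambda}-\frac M{s+\lambda^*}\Big)^2d\pi(s)=0 .$$
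Since $M<1$, the integrand has at most one positive zero. But $\mu_1$ has a density with positive mass on $(0,\infty)$, a contradiction. ∎
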